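\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RBM}{\operatorname{RBM}}

\title{\textbf{Twenty-eight graphical models of three binary variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We classify undirected graphical models with three observed binary variables. The graph, the number of hidden variables and their finite state spaces are arbitrary. Up to closure there are exactly $28$ models. We give their semi-algebraic descriptions and show how to read the model from the minors of the graph. All but one are described by binomials. The exception is the largest model that does not fill the probability simplex, and it is described by a sum of three angles. As a consequence, a graph either approximates every distribution or misses the parity distributions by at least half a bit.
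\end{abstract}

\section{Introduction}

Hidden variables allow a graphical model to express interactions that are absent from its graph. It is hard to tell from the graph how much is gained. Seigal and Mont\'ufar \cite{SM}, answering a question from \cite{MM}, found two different graphs that represent the same distributions of three binary variables, up to closure: the mixture of three products $\M_{3,3}$ and the restricted Boltzmann machine $\RBM_{3,2}$. We ask how far this coincidence extends. \emph{How many different models of three binary variables are there, as the graph ranges over all graphs?}

Let $G$ be a finite simple graph. The vertices in $O=\{1,2,3\}$ are observed and binary. The other vertices are hidden, and each has a finite number of states, at least two. We call $G$ \emph{binary} if all vertices have two states. A distribution is \emph{parametrized by $G$} if
\[
p_{x_1x_2x_3}\ \propto\ \sum_{(x_v)_{v\notin O}}\ \prod_{v\in V(G)}\psi_v(x_v)\prod_{uv\in E(G)}\psi_{uv}(x_u,x_v)
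\]
for strictly positive potentials $\psi$. The \emph{model} $\M(G)$ is the closure of the set of these distributions in the simplex $\Delta_7$.\footnote{This includes models with potentials on larger cliques. Up to closure, an arbitrary potential on a set $C$ is the same as a hidden vertex adjacent to all of $C$, with one state for each joint state of $C$.} A star whose hidden centre has $k$ states gives the mixture model $\M_{3,k}$. The bipartite graph $K_{3,2}$ gives $\overline{\RBM_{3,2}}$.

As in \cite{SM}, let $d_{i,j}$ be the determinant of the slice $x_i=j$ of $p$. The \emph{reversal set} of a positive distribution is
\[
R(p)=\{i\in O: d_{i,0}\,d_{i,1}<0\}.
\]
It lists the variables whose value reverses the sign of the correlation between the other two. We use it to define two kinds of sets.
\begin{enumerate}
\item Let $\Gamma$ be a family of subsets of $O$ that is closed under taking subsets and contains a non-empty set. There are $18$ such simplicial complexes. We let $\M_\Gamma$ be the closure of $\{p>0: R(p)\in\Gamma\}$.
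\item Each face of the cube has two diagonals. If $R(p)=O$, then the diagonal with the smaller product of probabilities has the same parity on all six faces. We call the states of that parity \emph{light}. Give each face the angle $\theta\in(0,\pi/2)$ for which $\cos^2\theta$ is the smaller product divided by the larger. We let $\E$ be the closure of the set of $p>0$ such that either $R(p)\neq O$, or the three faces at some light state satisfy
\begin{equation}\label{angles}
\theta_1+\theta_2+\theta_3\le \pi/2 .
\end{equation}
\end{enumerate}
Both defining conditions are closed on the interior of the simplex, so they describe $\M_\Gamma$ and $\E$ there.

\begin{theorem}\label{main}
There are exactly $28$ sets of the form $\M(G)$. They are the eight log-linear models of graphs without hidden vertices, the model $\M_{3,2}$, the eighteen sets $\M_\Gamma$, and $\E$. Each is the model of a binary graph.
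\end{theorem}

We write $H\preceq G$, and call $H$ a \emph{minor} of $G$, if $H$ is obtained by deleting edges and hidden vertices and by contracting edges, without merging two observed vertices. Thus the vertices of $H$ correspond to disjoint connected \emph{branch sets} in $G$, and each observed vertex lies in its own branch set. The following binary graphs are the ones that matter.
\begin{itemize}
\item For $R\subseteq O$, the graph $H_R$ is the star together with the edges $O\setminus\{i\}$ for $i\in R$. In particular $H_O=K_4$. We abbreviate $H_{\{1,2\}}$ to $H_{12}$, and so on.
\item The \emph{sun} $S$ has a triangle of hidden vertices $h_1,h_2,h_3$, and edges $ih_j$ for $i\ne j$.
\item The graph $W$ has hidden vertices $y,z,g,h$ and the ten edges
\[
1y,\ 1g,\ gy,\ gz,\qquad 2z,\ 2h,\ hy,\ hz,\qquad 3y,\ 3z .
\]
When we write $W\preceq G$, we allow the labels $1,2,3$ to be permuted.
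\end{itemize}

\begin{theorem}\label{rule}
The model of a binary graph $G$ is given by the first case that applies.
\begin{enumerate}
\item[(a)] If $K_4\preceq G$ or $S\preceq G$, then $\M(G)=\Delta_7$.
\item[(b)] If $W\preceq G$, then $\M(G)=\E$.
\item[(c)] If $H_i\preceq G$ for some $i$, then $\M(G)=\M_\Gamma$ with $\Gamma=\{R: H_R\preceq G\}$.
\item[(d)] If $H_\emptyset\preceq G$, then $\M(G)=\M_{3,2}$.
\item[(e)] Otherwise $\M(G)$ is the model of the graph on $O$ whose edges are the pairs joined in $G$ by a path that avoids the third observed vertex.
\end{enumerate}
\end{theorem}

For $K_{3,2}$ the complex in (c) is the boundary of a triangle, which recovers the inequalities of \cite{SM}. An edge between the two hidden units leaves this model unchanged. Hidden vertices with more states are covered by Proposition~\ref{states}.

Every model other than $\Delta_7$ lies in $\E$. This has two consequences for the distributions
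\[
p^\epsilon_{x_1x_2x_3}=\tfrac18\bigl(1+\epsilon(-1)^{x_1+x_2+x_3}\bigr),
\]
which join the parity distributions $u^\pm=p^{\pm1}$.

\begin{corollary}\label{threshold}
If $\M(G)$ contains $p^\epsilon$ for one value $7-4\sqrt3<\epsilon<1$, then $\M(G)=\Delta_7$. The constant $7-4\sqrt3\approx0.072$ is best possible.
\end{corollary}

\begin{corollary}\label{gap}
If $\M(G)\ne\Delta_7$, then the Kullback--Leibler divergence from $u^\pm$ to $\M(G)$ is at least $\frac12\log2$.
\end{corollary}

Descriptions were previously known for trees of binary variables \cite{ZS,ARSZ} and for the two graphs in \cite{SM}. Inequalities satisfied by larger restricted Boltzmann machines are given in \cite{SSM}. Sufficient conditions for universal approximation appear in \cite{MR,RD}. We know of no earlier classification over all graphs, nor of an earlier proof that the number of models is finite.

Section~\ref{sec:rev} finds the models of $H_R$ and $S$, and Section~\ref{sec:W} finds the model of $W$. Section~\ref{sec:sp} shows that graphs without $K_4$ and $S$ minors can be cut into pieces at two vertices. We combine these results in Section~\ref{sec:main} to prove the theorems. Section~\ref{sec:div} treats divergences, and Section~\ref{sec:out} lists open questions.

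\section{Reversal sets and minors}\label{sec:rev}

All sets in Theorem~\ref{main} are the closures of their positive points, so it suffices to compare them on the interior of the simplex. Put $s_i=(-1)^{x_i}$ and write
\[
\log p=(\text{affine function of }s)+a_1s_2s_3+a_2s_1s_3+a_3s_1s_2+t\,s_1s_2s_3 .
\]
The determinant $d_{i,j}$ has the sign of $a_i+(-1)^jt$. Hence
\[
R(p)=\{i:|a_i|<|t|\},
\]
and when $R(p)=O$ the light states are those with $t s_1s_2s_3<0$. To \emph{rescale} $p$ is to multiply it entrywise by a positive rank one tensor and normalize. This changes only the affine part, and it preserves models, reversal sets and angles. A potential on the edge $O\setminus\{i\}$ changes $a_i$ arbitrarily and fixes $t$ and the other $a_j$.

We use two known descriptions. For $p>0$,
\begin{align}
p\in\M_{3,2}&\iff R(p)=\emptyset\text{ and }a_1a_2a_3\ge0,\label{M2}\\
p\in\M_{3,3}&\iff R(p)\ne O.\label{M3}
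\end{align}
The first is \cite[Proposition 2.2]{ARSZ}, in the form given in \cite[Section 2]{SM}. The second is \cite[Corollary 1.3]{SM}. The next lemma is the familiar idea of minor embedding, see e.g.\ \cite{Choi}.

\begin{lemma}\label{minor}
If $H$ is binary and $H\preceq G$, then $\M(H)\subseteq\M(G)$.
\end{lemma}

\begin{proof}
By continuity we may use potentials with zeros, provided the resulting tensor is non-zero. Restrict every variable to two states and force the variables in each branch set to agree. Place each potential of $H$ on one corresponding vertex or edge of $G$, and make the remaining potentials constant.
\end{proof}

\begin{proposition}\label{small}
If $R\neq\emptyset$, a positive distribution $p$ lies in $\M(H_R)$ if and only if $R(p)\subseteq R$. Moreover $\M(K_4)=\M(S)=\Delta_7$.
\end{proposition}

\begin{proof}
The extra edges of $H_R$ make the coordinates $a_i$ with $i\in R$ free. Eliminating them from \eqref{M2} leaves the conditions $|a_j|\ge|t|$ for $j\notin R$. This includes the case $K_4=H_O$.

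In $S$, use the hidden edges to forbid two hidden variables from both being $0$. The hidden state $111$ contributes a term $u_1\otimes u_2\otimes u_3$. The state with $h_i=0$ contributes a rank one term whose $i$th factor is $u_i$. Its other two factors can be chosen freely, using the edges from $h_i$ to $O$. The four weights are free as well, and zeros are allowed in the closure.

Now let $p>0$. Among four positive vectors in the plane, one is a non-negative combination of the others. After relabelling states we have $p_{00*}=\alpha p_{01*}+\beta p_{10*}+\gamma p_{11*}$ with $\alpha,\beta,\gamma\ge0$. With $e_0=(1,0)$ and $e_1=(0,1)$,
\[
p=\gamma\, e_0\otimes e_0\otimes p_{11*}+e_0\otimes(\alpha,1)\otimes p_{01*}+(\beta,1)\otimes e_0\otimes p_{10*}+e_1\otimes e_1\otimes p_{11*}.
\]
This has the required form, with $(u_1,u_2,u_3)=(e_0,e_0,p_{11*})$.
\end{proof}

A partition of a four-element set into two pairs \emph{separates} a function if both values on one pair are at most both values on the other. A function of $(y,z)\in\{0,1\}^2$ is \emph{separated by $y$} if the partition according to $y$ separates it.

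Reversal sets make sense for any positive tensor $F(x,y,z)$ in three binary variables. Let $f(y,z)$ be the conditional probability of $x=1$ under $F$. Then
\begin{equation}\label{mono}
z\in R(F)\iff \bigl(f(1,0)-f(0,0)\bigr)\bigl(f(1,1)-f(0,1)\bigr)<0 .
\end{equation}

\begin{lemma}\label{sep}
If $f$ is separated by $y$, then $z\notin R(F)$. If $z\notin R(F)$, then $f$ is separated by $y$ or by $z$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{mono}. For the second we may assume that $f$ is non-decreasing in $y$. If $f$ is not separated by $y$, then $f(1,j')<f(0,j)$ for some $j,j'$, necessarily distinct. Then $f(0,j')\le f(1,j')<f(0,j)\le f(1,j)$.
\end{proof}

\begin{lemma}\label{glue}
Let $p=\sum_{y\in\{0,1\}}F(x_1,y,x_3)F'(y,x_2,x_3)$, with $F$ and $F'$ positive.
\begin{enumerate}
\item[(a)] If $3\in R(p)$, then $3\in R(F)$ or $3\in R(F')$.
\item[(b)] If $3\in R(F')$ and $1\in R(p)$, then $y\in R(F')$.
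\end{enumerate}
\end{lemma}

\begin{proof}
Each slice $x_3=j$ of $p$ is the matrix product of the slices of $F$ and $F'$. This gives (a). For (b), suppose $y\notin R(F')$, and let $f(y,x_3)$ be the conditional probability of $x_2=1$ under $F'$. By Lemma~\ref{sep} it is separated by $y$ or by $x_3$, and $3\in R(F')$ excludes the first option. The conditional probability $p(x_2=1\mid x_1,x_3)$ is a convex combination of $f(0,x_3)$ and $f(1,x_3)$, so it too is separated by $x_3$. Hence $1\notin R(p)$.
\end{proof}

\section{Equality of $\M(W)$ and $\E$}\label{sec:W}

In the three lemmas of this section, $p$ is positive and $R(p)=O$. We start with a normal form. The determinant of $p_{0**}+\lambda p_{1**}$ changes sign as $\lambda$ goes from $0$ to $\infty$. So we can rescale the first variable to make $X_2$ and $X_3$ independent. Rescaling the other variables preserves this independence. Doing the same for each variable makes $X_1,X_2,X_3$ pairwise independent, that is,
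\begin{equation}\label{normal}
p=(1-\mu_1,\mu_1)\otimes(1-\mu_2,\mu_2)\otimes(1-\mu_3,\mu_3)+\tau\,(-1,1)^{\otimes3},\qquad\tau\ne0 .
\end{equation}
Here $d_{i,0}=-\tau(1-\mu_i)$, so the state $000$ is light when $\tau>0$.

Next we make \eqref{angles} algebraic. Put $k_i=\sin^2\theta_i$ and
\[
\Phi=1-k_1-k_2-k_3-2\sqrt{k_1k_2k_3}=\cos^2\theta_1\cos^2\theta_2-(\sin\theta_3+\sin\theta_1\sin\theta_2)^2 .
\]
Then $\Phi\ge0$ is equivalent to $\sin\theta_3\le\cos(\theta_1+\theta_2)$, and hence to \eqref{angles}. This is the classical description of $3\times3$ correlation matrices by angles.

Consider a mixture of four product distributions with positive weights. Let $f_i$ be the function that sends each component to its probability of $X_i=1$. We call the mixture \emph{split} if a single partition of the components into pairs separates two of $f_1,f_2,f_3$. Applying a positive diagonal matrix, or a matrix with positive entries, to the $i$th variable composes $f_i$ with a monotone function. Hence these operations preserve split mixtures.

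\begin{lemma}\label{upper}
If $p$ is a split mixture, then $p\in\E$.
\end{lemma}

\begin{proof}
Rescale to \eqref{normal} and name the components $A,B,C,D$. After permuting variables and relabelling the states of $X_1$ and $X_2$, the rectangle
\[
\Lambda=\bigl\{(\lambda_1,\lambda_2): f_i(A),f_i(B)\le\lambda_i\le f_i(C),f_i(D)\text{ for }i=1,2\bigr\}
\]
is non-empty. Relabel the states of $X_3$ so that $\tau>0$. For $\lambda\in\Lambda$, the function $g=(f_1-\lambda_1)(f_2-\lambda_2)$ is non-negative on all four components. Put $\sigma=(\lambda_1-\mu_1)(\lambda_2-\mu_2)$. Given $X_3$, the function $g$ has the same expectation as $(X_1-\lambda_1)(X_2-\lambda_2)$, so
\[
\mathbb E[g\mid X_3=0]=\sigma-\frac{\tau}{1-\mu_3},\qquad \mathbb E[g\mid X_3=1]=\sigma+\frac{\tau}{\mu_3}.
\]
The first equation gives
\begin{equation}\label{one}
\tau\le(\lambda_1-\mu_1)(\lambda_2-\mu_2)(1-\mu_3).
\end{equation}
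Since $\Lambda$ is connected, $\lambda_1-\mu_1$ and $\lambda_2-\mu_2$ have one common sign on all of $\Lambda$. We may assume it is positive, by relabelling the states of both $X_1$ and $X_2$ and exchanging the two pairs. This does not change $\tau$.

Now choose $\lambda_i=\max(f_i(A),f_i(B))$. We claim that $g(A)=g(B)=0$. If, say, $g(A)\neq0$, then both maxima are attained at $B$. Then $f_i>\mu_i$ at $B,C,D$ for $i=1,2$, and so $f_i(A)<\mu_i$. This makes $(f_1-\mu_1)(f_2-\mu_2)$ positive on every component, contrary to the independence of $X_1$ and $X_2$.

At $C$ and $D$ we have $0\le f_i-\lambda_i\le(1-\lambda_i)f_i$. Hence $g\le(1-\lambda_1)(1-\lambda_2)f_1f_2$ on all four components. Take expectations given $X_3=1$, and use \eqref{one} and $\mathbb E[f_1f_2\mid X_3=1]=p_{111}/\mu_3$. We get
\begin{equation}\label{two}
\tau/p_{111}\le(1-\lambda_1)(1-\lambda_2)(1-\mu_3).
\end{equation}
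Put $b=\prod_i(1-\mu_i)$. Adding the square roots of \eqref{one} and \eqref{two} and applying the Cauchy--Schwarz inequality gives $\sqrt\tau+\sqrt{\tau/p_{111}}\le\sqrt b$. Thus
\begin{equation}\label{three}
(\sqrt b-\sqrt\tau)^2p_{111}\ge\tau .
\end{equation}

It remains to show that \eqref{three} says $\Phi\ge0$ at the light state $000$. Let $P=p_{100}p_{010}p_{001}$ and
\[
\kappa=p_{000}^2p_{111}-p_{000}(p_{100}p_{011}+p_{010}p_{101}+p_{001}p_{110})+2P .
\]
For a tensor $\alpha\bigotimes_i(1,y_i)+\beta\bigotimes_i(1,z_i)$ one has $\kappa=\alpha\beta(\alpha-\beta)\prod_i(z_i-y_i)$; this is the formula for the third central moment of a two-point measure. In \eqref{normal} we have $\alpha=b$, $\beta=-\tau$ and $z_i-y_i=-1/(1-\mu_i)$, so $\kappa=\tau(b+\tau)$. The definition of the $k_i$ gives
\[
P(1-k_1-k_2-k_3)=p_{000}^2p_{111}-\kappa,\qquad P^2k_1k_2k_3=|d_{1,0}d_{2,0}d_{3,0}|=\tau^3b .
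\]
Since $p_{000}=b-\tau$, we conclude that
\[
P\Phi=(\sqrt b+\sqrt\tau)^2\bigl((\sqrt b-\sqrt\tau)^2p_{111}-\tau\bigr)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lower}
If $p\in\E$, then $p$ is a split mixture and $p\in\M(W)$.
\end{lemma}

\begin{proof}
Assume that \eqref{angles} holds at the light state $000$. Rescale, ignoring normalization, so that $p_{000}=p_{100}=p_{010}=p_{001}=1$. Then $p_{011},p_{101},p_{110}$ are $1-k_1,1-k_2,1-k_3$. Choose $c_i>0$ with $c_2c_3=k_1$, $c_1c_3=k_2$ and $c_1c_2=k_3$. Put $u_i=(1,1+c_i)$ and
\[
T=u_1\otimes u_2\otimes u_3-c_1\,e_1\otimes u_2\otimes u_3-c_2\,u_1\otimes e_1\otimes u_3-c_3\,u_1\otimes u_2\otimes e_1 .
\]
This tensor agrees with $p$ except at $111$, where
\[
T_{111}=\prod_i(1+c_i)\cdot\Bigl(1-\sum_i\frac{c_i}{1+c_i}\Bigr)=\Phi\ge0 .
\]
On the face $x_1=1$ the light states are $101$ and $110$. Hence $p_{111}>(1-k_2)(1-k_3)>\Phi$, and $\gamma=p_{111}-\Phi$ is positive.

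Let $w_i=c_i/(1+c_i)$ for $i=2,3$, and let $w_1=1-w_2-w_3$, which is at least $c_1/(1+c_1)$. The vectors $v_i=w_iu_i-c_ie_1$ are non-negative and non-zero, and $v_2,v_3$ are multiples of $e_0$. We have
\[
p=u_1\otimes u_2\otimes v_3+v_1\otimes u_2\otimes u_3+u_1\otimes v_2\otimes u_3+\gamma\,e_1\otimes e_1\otimes e_1 .
\]
Label these components by $(y,z)=00,10,01,11$, in this order, and let $q(y,z)$ be their weights. The log-odds of the three variables in the four components are
\[
\ell_1=(b_1,\,b_1',\,b_1,\,\infty),\qquad \ell_2=(b_2,\,b_2,\,-\infty,\,\infty),\qquad \ell_3=(-\infty,\,b_3,\,b_3,\,\infty),
\]
where $b_i=\log(1+c_i)$ and $-\infty\le b_1'<b_1$. The partition $\{10,01\},\{00,11\}$ separates $\ell_1$ and $\ell_2$, so the mixture is split.

Replace each entry $\pm\infty$ of $\ell_i$ by $b_i\pm N$, and let $F_i(x_i,y,z)$ be the resulting conditional distributions. The mixture $\sum_{y,z}qF_1F_2F_3$ tends to $p$ as $N\to\infty$. We show that it lies in $\M(W)$. Now $\ell_3$ is affine in $(y,z)$. So $ZF_3$ is a product of potentials on the edges $3y$ and $3z$, for some positive function $Z(y,z)$. Also $\ell_1$ is non-decreasing in $z$ and $\ell_2$ is non-decreasing in $y$, so $y\notin R(F_1)$ and $z\notin R(F_2)$. For large $L$ the tensors
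\[
F_1'=F_1\,e^{L(-1)^{y+z}},\qquad F_2'=F_2\,qZ^{-1}e^{-L(-1)^{y+z}}
\]
therefore satisfy $R(F_1')\subseteq\{z\}$ and $R(F_2')\subseteq\{y\}$. By Proposition~\ref{small}, the subgraph of $W$ on $\{1,y,z,g\}$ approximates $F_1'$, and the subgraph on $\{2,y,z,h\}$ approximates $F_2'$. Finally $F_1'F_2'\cdot ZF_3=qF_1F_2F_3$.
\end{proof}

\begin{lemma}\label{theta}
Let $p=\sum_{y,z\in\{0,1\}}F_1(x_1,y,z)F_2(x_2,y,z)F_3(x_3,y,z)$, with all $F_i$ positive.
\begin{enumerate}
\item[(a)] We have $z\in R(F_i)$ for some $i$, and $y\in R(F_j)$ for some $j$.
\item[(b)] If no $R(F_i)$ contains both $y$ and $z$, then $p\in\E$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum is a mixture of four products, with weights $q(y,z)$ and conditional probabilities $f_i(y,z)$. In (b), each $f_i$ is separated by $y$ or by $z$, by Lemma~\ref{sep}. Two are separated by the same variable, and Lemma~\ref{upper} applies.

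For (a), rescale to \eqref{normal}, which does not change the sets $R(F_i)$. Put $\varphi_i=f_i-\mu_i$. Then $\mathbb E[\varphi_1\varphi_2\varphi_3]=\tau\neq0$, and $1,\varphi_1,\varphi_2,\varphi_3$ is an orthogonal basis of $L^2(q)$. The functionals $D_j\varphi=\varphi(1,j)-\varphi(0,j)$, for $j=0,1$, are represented by vectors with disjoint supports. Parseval's identity gives
\[
\sum_{i=1}^3\frac{D_0\varphi_i\cdot D_1\varphi_i}{\|\varphi_i\|^2}=0 .
\]
If no $R(F_i)$ contains $z$, then every term is non-negative by \eqref{mono}, and hence zero. So two of the functions, say $\varphi_1$ and $\varphi_2$, lie in the kernel of the same $D_j$. This kernel is spanned by $1,\varphi_1,\varphi_2$ and is closed under multiplication. Thus $\varphi_1\varphi_2$ is orthogonal to $\varphi_3$, contradicting $\tau\ne0$. The same argument applies to $y$.
\end{proof}

\begin{proposition}\label{W}
We have $\M(W)=\E$.
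\end{proposition}

\begin{proof}
Contracting $1g$ and $2h$ shows that $K_{3,2}\preceq W$. Contracting one edge of $K_{3,2}$ gives any $H_R$ with $|R|=2$. So $\M(W)$ contains all $p>0$ with $R(p)\ne O$, and Lemma~\ref{lower} gives $\E\subseteq\M(W)$. Conversely, let $p$ be parametrized by $W$, with $R(p)=O$. It has the form in Lemma~\ref{theta}, with $R(F_1)\subseteq\{z\}$, $R(F_2)\subseteq\{y\}$ and $R(F_3)=\emptyset$. Hence $p\in\E$.
\end{proof}

\begin{example}\label{eps}
For $0<\epsilon<1$ we have $R(p^\epsilon)=O$, and every face has $\cos\theta=(1-\epsilon)/(1+\epsilon)$. So $p^\epsilon\in\E$ exactly when $\theta\le\pi/6$, that is, when $\epsilon\le7-4\sqrt3$. Hence $\M_{3,3}\subsetneq\E\subsetneq\Delta_7$. The example also shows that $\E$, unlike the other $27$ sets, is not preserved by positive entrywise powers.
\end{example}

\begin{remark}
In the scaling of Lemma~\ref{lower}, the polynomial $(1-k_1-k_2-k_3)^2-4k_1k_2k_3$ is Cayley's hyperdeterminant of $p$ with the entry $p_{111}$ replaced by zero. So equality in \eqref{angles} holds on a quartic hypersurface.
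\end{remark}

\section{Connection to series-parallel graphs}\label{sec:sp}

A \emph{tripod} consists of three paths from a hidden \emph{centre} to $1$, $2$ and $3$ that are disjoint apart from the centre. We call the paths \emph{legs}. The graph $G$ has a tripod if and only if $H_\emptyset\preceq G$, if and only if some component of $G-O$ is adjacent to all of $O$. If it has none, then summing out the components of $G-O$ shows that $t=0$ on its model. We call $G$ \emph{reduced} if every hidden vertex is the centre of a tripod. In a reduced graph, no hidden vertex is separated from $O$ by two other vertices. The arguments in this section use standard tools from \cite[Chapter 3]{Diestel}.

\begin{lemma}\label{H3}
If $G$ has a tripod and no hidden vertex separates $1$ from $2$ in $G-3$, then $H_3\preceq G$.
\end{lemma}

\begin{proof}
Let $C$ be a component of $G-O$ adjacent to all of $O$. If some path from $1$ to $2$ in $G-3$ avoids $C$, contract $C$ to a vertex and the path to an edge. Otherwise Menger's theorem gives two such paths with disjoint non-empty interiors, both in $C$. Join $3$ to these interiors by a shortest path through $C$. The path that is reached yields the star, and the other yields the edge $12$.
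\end{proof}

\begin{lemma}\label{K4}
If a reduced graph $G$ contains a subdivision of the complete graph on four vertices, in any position relative to $O$, then $K_4\preceq G$.
\end{lemma}

\begin{proof}
Let $Y$ be any set of at least three vertices. Two vertices cannot separate $O$ from $Y$, because some other vertex of $Y$ is observed or is the centre of a tripod. So there are three disjoint $O$--$Y$ paths.

Let $\Sigma$ be the subdivision, and take three disjoint $O$--$\Sigma$ paths. Suppose their ends do not all lie on one subdivided edge. Then the three ends can be moved along their subdivided edges, disjointly, to distinct branch vertices. Contracting gives $K_4\preceq G$.

Suppose instead that they all lie on one subdivided edge $e$, with end vertices $b_1,b_2$. Let $\Sigma'$ be $\Sigma$ without the interior of $e$. Extending the outer two paths along $e$ gives two disjoint $O$--$\Sigma'$ paths that end at $b_1$ and $b_2$. A family of disjoint $O$--$\Sigma'$ paths that is not of maximum size can be replaced by a larger family whose ends include the old ends \cite[Section 3.3, second proof of Menger's theorem]{Diestel}. So there are disjoint $O$--$\Sigma'$ paths $P_1,P_2,P_3$ that end at $b_1$, $b_2$ and a third vertex $v$.

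Partition $\Sigma'-\{b_1,b_2\}$ into two adjacent connected sets $A\ni v$ and $A'$, each adjacent to both $b_1$ and $b_2$. The path $e$ avoids $A\cup A'$. Cut it into segments at its vertices in $P_1\cup P_2\cup P_3$. If a segment joins $P_1$ to $P_2$, contract it to an edge and use the branch sets $P_1,\ P_2,\ P_3\cup A,\ A'$. Otherwise there are segments that join $P_3-v$ to $P_1$ and to $P_2$. Contract them to edges and use $P_1\cup A',\ P_2,\ P_3-v,\ A$.
\end{proof}

A \emph{cut pair} is a set of two vertices, at least one of them hidden, that meets every path between two distinct observed vertices.

\begin{lemma}\label{cut}
Let $G$ be reduced, with at least one hidden vertex and no edge between observed vertices. If neither $K_4$ nor $S$ is a minor of $G$, then $G$ has a cut pair.
\end{lemma}

\begin{proof}
By Lemma~\ref{K4}, the graph contains no subdivided $K_4$. Suppose it has no cut pair. We first find a cycle through all of $O$.

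No vertex separates $1$ from $2$ in $G-3$, so there is a cycle $Z$ through $1$ and $2$ that avoids $3$. Let $C$ be the component of $G-Z$ that contains $3$. It has at most two neighbours on $Z$, since three would give a subdivided $K_4$. One neighbour $y$ is hidden, because a hidden vertex of $Z$ has a leg to $3$ that avoids $1$ and $2$. As $\{y,1\}$ and $\{y,2\}$ are not cut pairs, there is a second hidden neighbour $z$. A single vertex separating $3$ from $\{y,z\}$ would form a cut pair with $1$. Hence there is a path $Q$ from $y$ to $z$ through $3$, with interior in $C$.

Suppose $y$ and $z$ lie in different components of $Z-\{1,2\}$. Then $Z\cup Q$ consists of three paths from $y$ to $z$, one through each observed vertex. A path in $G-\{y,z\}$ between two of them would give a subdivided $K_4$, so $\{y,z\}$ is a cut pair. Therefore $y$ and $z$ lie in the same component. Replacing the part of $Z$ between them by $Q$ gives a cycle $Z'$ through $O$.

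A vertex outside $Z'$ would be the centre of a tripod and give a subdivided $K_4$. So would two crossing chords. Thus $G$ consists of $Z'$ and non-crossing chords. The ends of a chord separate its two sides, so each side contains an observed vertex. If a chord had an observed end, its two ends would form a cut pair. Hence every chord joins two of the three arcs of $Z'-O$.

If all three pairs of arcs are joined, then contracting the arcs gives $S$. So we may assume that every chord has an end on the arc from $1$ to $2$. Let $w$ be the last vertex of this arc with a chord to the arc between $1$ and $3$. If there is none, let $w$ be its first vertex. Since chords do not cross, all chords to the arc between $2$ and $3$ start at or after $w$. Then $\{w,3\}$ is a cut pair, a contradiction.
\end{proof}

\section{The semi-algebraic description of $\M(G)$}\label{sec:main}

\begin{lemma}\label{reduce}
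Every graph $G$ contains a subdivision of a reduced graph $G^*$ that parametrizes all distributions parametrized by $G$. Here $G^*$ has the same observed vertices, and its hidden vertices keep their state spaces.
\end{lemma}

\begin{proof}
Suppose a hidden vertex is not the centre of a tripod. By Menger's theorem it lies in a connected set $C$ of hidden vertices with at most two neighbours. Summing over $C$ gives a positive potential on these neighbours. Delete $C$, join the neighbours by an edge if there are two, and repeat.
\end{proof}

\subsection{Binary hidden variables}

We will cut graphs as follows. Suppose $G$ has a tripod and a hidden vertex $y$ separates $1$ from $2$ in $G-3$. Let $C$ and $C'$ be the components of $G-\{y,3\}$ that contain $1$ and $2$. Both are adjacent to $y$. Put
\begin{equation}\label{pieces}
J=G[C\cup\{y,3\}],\qquad J'=G-C,
\end{equation}
with observed vertices $(1,y,3)$ and $(y,2,3)$. Contracting $C'$ or $C$ into $y$ shows that both are minors of $G$. A distribution parametrized by $G$ has the form in Lemma~\ref{glue}, with $F$ and $F'$ parametrized by $J$ and $J'$ up to scale.

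\begin{lemma}\label{single}
If $p$ is parametrized by a binary graph $G$ and $i\in R(p)$, then $H_i\preceq G$.
\end{lemma}

\begin{proof}
Let $i=3$. Since $t\ne0$, there is a tripod. Either Lemma~\ref{H3} applies, or we can cut $G$ as in \eqref{pieces}. In the second case, use Lemma~\ref{glue}(a) and induction on the number of vertices.
\end{proof}

\begin{proposition}\label{bound}
Let $p$ be parametrized by a binary graph $G$ that has neither $K_4$ nor $S$ as a minor. If $1\le|R(p)|\le2$, then $H_{R(p)}\preceq G$. If $R(p)=O$, then $W\preceq G$ and $p\in\E$.
\end{proposition}

\begin{proof}
We use induction on $|V(G)|+|E(G)|$. The graphs $K_4$, $S$ and $W$ have every $H_R$ with $|R|\le2$ as a minor; in $S$, contract two hidden vertices into their common observed neighbour. The induction hypothesis therefore implies the following for \emph{every} smaller binary graph $G'$ and every $p'$ parametrized by it:
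\begin{equation}\label{IH}
R\subseteq R(p'),\quad 1\le|R|\le2\quad\Longrightarrow\quad H_R\preceq G' .
\end{equation}
By Lemmas~\ref{reduce} and \ref{single} we may assume that $G$ is reduced and $|R(p)|\ge2$. In particular $G$ has a tripod.

\smallskip
\emph{Case 1: two observed vertices, say $2$ and $3$, are adjacent.} Removing this edge changes neither $t$ nor $a_2,a_3$. So \eqref{IH} applies to the smaller graph with $R=R(p)\setminus\{1\}$. Restoring the edge gives $H_{R\cup\{1\}}\preceq G$. Thus $H_{R(p)}\preceq G$, and $R(p)\ne O$ because $K_4$ is not a minor.

\smallskip
\emph{Case 2: an observed vertex, say $1$, has only one neighbour $y$.} Contract the edge $1y$. Then $p$ is obtained by applying a positive matrix $A$ to the first variable of a distribution $p'$ parametrized by the smaller graph. This multiplies $d_{2,j}$ and $d_{3,j}$ by $\det A$, so the non-empty set $R(p)\cap\{2,3\}$ is contained in $R(p')$. Lemma~\ref{glue}(b), with $F=A$ and with $2$ and $3$ exchanged if necessary, now gives $R(p)\subseteq R(p')$. If $|R(p)|=2$, we use \eqref{IH}. If $R(p)=O$, induction gives $W\preceq G$ and $p'\in\E$. Then $p'$ is a split mixture by Lemma~\ref{lower}. Hence so is $p$, and $p\in\E$ by Lemma~\ref{upper}.

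\smallskip
Assume from now on that neither case applies. By Lemma~\ref{cut} there is a cut pair.

\smallskip
\emph{Case 3: the cut pair contains an observed vertex, say $3$.} Along a path from $1$ to $2$ in $G-3$, let $y$ be the first and $y'$ the last hidden vertex that separates $1$ from $2$ in $G-3$. Cut at $y$ as in \eqref{pieces}. The vertex $1$ has a hidden neighbour in $C$. The tripod centred there restricts to a tripod of $J$, so $C$ is adjacent to $3$. By the choice of $y$, Lemma~\ref{H3} gives $H_3\preceq J$. The same holds at the other end, with $2$ and $y'$ in place of $1$ and $y$. In particular $C'$ is also adjacent to $3$. Contracting the path from $y$ to $y'$ gives a minor of $G$ with edges
\[
1y,\ 1g,\ gy,\ 3g,\qquad 2y,\ 2h,\ hy,\ 3h .
\]
Contracting $g,h$ into $3$ gives $H_{12}$. Contracting $y,h$ into $2$ gives $H_{13}$, and $H_{23}$ is symmetric. This settles $|R(p)|=2$.

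Suppose $R(p)=O$. By Lemma~\ref{glue}(a), one of $R(F)$ and $R(F')$ contains $3$. If $3\in R(F')$, then $y\in R(F')$ by Lemma~\ref{glue}(b). By \eqref{IH}, the graph $J'$ has the star with extra edges $23$ and $2y$ as a minor. Adding $C$ to the branch set of $y$ supplies the third edge, so $K_4\preceq G$. If $3\in R(F)$, the same argument applies to $J$ and $C'$, using $2\in R(p)$. Hence $R(p)=O$ is impossible.

\smallskip
\emph{Case 4: the cut pair consists of hidden vertices $y,z$.} Since $G$ is reduced, $G-\{y,z\}$ has exactly three components $C_i\ni i$. Each is adjacent to both $y$ and $z$. Otherwise it would contain no hidden vertex and we would be in Case 2. Thus $K_{3,2}\preceq G$, which settles $|R(p)|=2$.

Suppose $R(p)=O$. Then $p$ has the form in Lemma~\ref{theta}, with $F_i$ parametrized by $G_i=G[C_i\cup\{y,z\}]$. If $R(F_1)$ contained both $y$ and $z$, then by \eqref{IH} the graph $G_1$ would have the star with extra edges $1y$ and $1z$ as a minor. Adding $C_2$ to the branch set of $y$, and $C_3$ to that of $z$, would give $K_4\preceq G$. The same holds for $F_2$ and $F_3$. So $p\in\E$ by Lemma~\ref{theta}(b).

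By Lemma~\ref{theta}(a) we have $z\in R(F_i)$ and $y\in R(F_j)$ for some $i,j$, and we have just seen that $i\neq j$. Say $i=1$ and $j=2$. By Lemma~\ref{single}, the graph $G_1$ has the star with the edge $1y$ as a minor, and $G_2$ has the star with the edge $2z$. Contracting $C_3$ gives $W\preceq G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rule}]
In (a)--(d), the model contains the stated set by Lemma~\ref{minor} and Propositions~\ref{small} and \ref{W}. In (b) and (c), the reverse containment is Proposition~\ref{bound}.

In (d), take a tripod with centre $h$. A shortest path in $G-h$ between two different legs would give a minor $H_i$. So the observed vertices lie in different components of $G-h$. They are then conditionally independent given $h$, and $\M(G)\subseteq\M_{3,2}$.

In (e), each component of $G-O$ has at most two neighbours. Summing out the components gives one containment. The stated graph is a minor of $G$, which gives the other.
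\end{proof}

\subsection{Hidden variables with more states}

\begin{proposition}\label{states}
Let $G$ have arbitrary hidden state spaces.
\begin{enumerate}
\item[(a)] If the centre of some tripod has at least four states, then $\M(G)=\Delta_7$.
\item[(b)] Suppose the centre $h$ of some tripod has three states. Then $\M(G)=\M_{3,3}$ if the observed vertices lie in three different components of $G-h$, and $\M(G)=\Delta_7$ otherwise.
\item[(c)] If all centres of tripods are binary, then $\M(G)=\M(G^{\mathrm{bin}})$, where $G^{\mathrm{bin}}$ is the same graph with all vertices binary.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose a centre has $k$ states. Contracting the legs as in Lemma~\ref{minor} gives $\M_{3,k}\subseteq\M(G)$. Four parallel edges cover the cube, so $\M_{3,4}=\Delta_7$ and (a) follows. The first case of (b) follows from conditional independence. In the second case, a shortest path between two legs supplies an edge between two observed vertices. This makes one coordinate $a_i$ free, and \eqref{M3} gives the whole simplex. In (c), every hidden vertex of the graph $G^*$ from Lemma~\ref{reduce} is the centre of a tripod in $G$. So $G^*$ is binary, and $\M(G)\subseteq\M(G^*)\subseteq\M(G^{\mathrm{bin}})\subseteq\M(G)$.
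\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every model is on the list, by Theorem~\ref{rule}, Proposition~\ref{states} and \eqref{M3}. The log-linear models are distinct subspaces of $\{t=0\}$, while the other models have full dimension. The sets $\M_{3,2}$ and $\M_\Gamma$ are distinguished by the reversal sets that occur in them. Example~\ref{eps} distinguishes $\E$.

It remains to realize each $\Gamma$ by a binary graph. Up to permuting $O$, we use the following.
\begin{center}
\begin{tabular}{l|c|l}
facets of $\Gamma$ & number & graph\\ \hline
$\{i\}$ for $i\in I\neq\emptyset$ & $7$ & a triangle, with a pendant edge to each $i\in I$\\
$12,\ 3$ & $3$ & $1g,\ 2g,\ 3g,\ gh,\ 1h,\ 2h$\\
$12$ & $3$ & $H_{12}$\\
$12,\ 13$ & $3$ & $1g,\ 1h,\ gh,\ 2g,\ 3h,\ 23$\\
$12,\ 13,\ 23$ & $1$ & $K_{3,2}$\\
$123$ & $1$ & $K_4$
\end{tabular}
\end{center}
In the first row, the $i$th corner of the triangle is hidden and adjacent to $i$ if $i\in I$, and is $i$ itself otherwise. This graph has only one cycle, and $H_i$ is a minor exactly when that cycle avoids $i$. The graphs in rows two, four and five have two hidden vertices and six edges, so they have no minor $K_4$, $S$ or $W$. Their minors $H_{ij}$ arise exactly by contracting an edge that has a hidden end and lies in no triangle. This gives the pairs listed. In row two, contracting $1h$ gives $H_3$.
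\end{proof}

Corollary~\ref{threshold} follows from Theorem~\ref{main} and Example~\ref{eps}.

\section{Divergence maximizers}\label{sec:div}

Write $D(p\|q)=\sum_xp_x\log(p_x/q_x)$, and let $D(p\|\M)$ be its infimum over $q\in\M$. By \cite[Section 6.2]{SM}, the maximum of $D(p\|\M_{3,3})$ is $\frac12\log2$, attained exactly at $u^+$ and $u^-$. The larger model $\E$ does no better in the worst case.

\begin{proposition}\label{div}
The maximum of $D(p\|\E)$ over $p\in\Delta_7$ is $\frac12\log2$, and the maximizers are $u^+$ and $u^-$.
\end{proposition}

\begin{proof}
Since $\M_{3,3}\subseteq\E$, and by symmetry, it suffices to show $D(u^-\|q)\ge\frac12\log2$ for positive $q\in\E$ with $R(q)=O$. Let $a,b,c,d$ be $q_{100},q_{010},q_{001},q_{111}$. The claim is that $abcd\le2^{-10}$.

If the odd states are light, then $(abcd)^2\le\prod_xq_x\le2^{-24}$. Otherwise, after a symmetry of the cube that preserves parity, \eqref{angles} holds at $000$ and $a\le b,c$. Since $k_1+k_2+k_3\le1$,
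\[
q_{000}(q_{011}+q_{101}+q_{110})=(1-k_1)bc+(1-k_2)ac+(1-k_3)ab\ \ge\ a(b+c).
\]
So the even states have total mass at least $2\sqrt{a(b+c)}$. The inequality of arithmetic and geometric means gives
\[
1\ \ge\ d+\bigl(\sqrt a+\sqrt{b+c}\bigr)^2\ \ge\ d+9\,(abc/4)^{1/3}\ \ge\ 4\,(27abcd/4)^{1/4}.
\]
Hence $abcd\le1/1728<2^{-10}$.
\end{proof}

Corollary~\ref{gap} follows, because every model other than $\Delta_7$ lies in $\E$. Thus $\RBM_{3,2}$ already has the smallest maximum divergence of any graph that is not a universal approximator.

\section{Outlook}\label{sec:out}

The equality $\M_{3,3}=\overline{\RBM_{3,2}}$ is one instance of a general collapse. Unless a binary graph contains $S$ or $W$, each distribution in its model already lies in the model of a minor with at most one hidden vertex. Four binary hidden variables suffice to realize every model on the list.

We have classified closures. With zeros allowed in the potentials, the image of the parametrization need not be closed, as \cite{SM} shows for $\RBM_{3,2}$. It remains to determine how many images occur.

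Two observed binary variables give two models, and three give $28$. We do not know whether the number is finite for four. Our induction cuts a graph into pieces that again have three observed variables. With four, one must also handle long chains of separators of size two. A first test case is the ladder, observed at its four corners: does its model stop growing as the ladder gets longer?

\end{document}
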